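# Small Lebesgue Constants Do Not Protect Kernelized Bandits from Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

For a product of $m$ periodic kernels with monotone spectrum, kernel ridge regression has a polylogarithmic Lebesgue constant (Maran and Szepesvári, 2026). Offline optimization therefore amplifies a misspecification $\varepsilon$ by at most $\log^{2m-1}n$. We ask whether an online learner can be equally robust, with regret $\widetilde{\mathcal O}(\sqrt{\gamma_n n}+n\varepsilon)$, where $\gamma_n$ is the maximum information gain. The answer is negative in every dimension $m\ge3$, even when $\varepsilon$ is known.

We construct one smooth kernel with monotone spectrum such that, for its $m$-fold product, any regret bound $(\log n)^p\sqrt{\gamma_n n}+A_n n\varepsilon$ requires $A_n\ge\gamma_n^{(m-2)/(2m+4p)}$ for infinitely many $n$. As $m$ grows, the exponent approaches $1/2$, which is the exponent achievable with no spectral structure at all. For products of Matérn-$\nu$ kernels with $\nu>1/2$, near-optimal regret forces $A_n\ge(\log n)^{(m-1)\lceil2\nu\rceil-o(1)}$. The online exponent thus grows with smoothness, while the offline one does not.

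## 1 Introduction

To maximize a function, a learner has to compare its values at individual points. A model that is wrong by $\varepsilon$ can distort these comparisons by much more than $\varepsilon$. For $d$ linear features, the loss can be $\sqrt d\,\varepsilon$ (Du et al., 2020; Lattimore et al., 2020). For general kernels, near-optimal regret bounds include the analogous term $\sqrt{\gamma_n}\,n\varepsilon$ (Camilleri et al., 2021).

Maran and Szepesvári (2026) give two ways to avoid this loss. Offline, they bound the Lebesgue constant of kernel ridge regression (KRR), and this covers all products of periodic kernels with monotone spectrum. Online, they split the domain, which requires suitable eigendecay on subcubes. Their offline argument needs a fixed sampling distribution, so they do not use it for bandits. One could hope that this is only a technical obstacle, since the online learner is free to choose its queries.

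We show that the obstacle is real. The reward function can make all queries expensive except those near a finite set, and on that set a product kernel can behave almost like a worst-case feature map. One construction gives two results.

- Within the class covered by the offline theorem, online amplification can be polynomial in $\gamma_n$, with exponent arbitrarily close to $1/2$.
- For product Matérn kernels, online amplification exceeds the offline bound whenever $m\ge3$ and $\nu>1$. This includes the common choices $\nu=3/2$ and $\nu=5/2$.

Both results apply to all algorithms, with the full domain as the action set. Table 1 compares them with the available upper bounds.

**Table 1.** The factor multiplying $\varepsilon$, for $m\ge3$. The last column concerns regret bounds whose other term is $(\log n)^p\sqrt{\gamma_n n}$.

| Kernel | Offline upper bound | Generic online upper bound | Online lower bound (this work) |
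|---|---|---|---|
| Monotone product, worst case | $\mathcal O(\log^{2m-1}n)$ | $\widetilde{\mathcal O}(\sqrt{\gamma_n})$ | $\gamma_n^{(m-2)/(2m+4p)}$ for infinitely many $n$ |
| Periodic product Matérn, $\nu>1/2$ | $\mathcal O(\log^{2m-1}n)$ | $\widetilde{\mathcal O}(\sqrt{\gamma_n})$ | $(\log n)^{(m-1)\lceil2\nu\rceil-o(1)}$ for every $p$ |

## 2 Problem Definition

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(z)=e^{2\pi\mathrm iz}$, and let $\|z\|$ be the distance from $z$ to $\mathbb Z$. The input space is $\mathbb T^m$.

**Assumption 2.1 (Monotone product kernel).** The kernel is $k(x,x')=\prod_{c=1}^m k_0(x_c,x'_c)$, where
$$k_0(z,z')=\sum_{\omega\in\mathbb Z}\mu(\omega)\chi(\omega(z-z'))$$
and $\mu$ is even, positive, summable and non-increasing in $|\omega|$.

The eigenvalues of $k$ are $\mu_\omega=\prod_c\mu(\omega_c)$ for $\omega\in\mathbb Z^m$. Its reproducing kernel Hilbert space (RKHS) $\mathcal H$ has norm $\|u\|_{\mathcal H}^2=\sum_\omega|\hat u(\omega)|^2/\mu_\omega$. The periodic Matérn-$\nu$ kernel has $\mu(\omega)\propto(\theta^2+\omega^2)^{-\nu-1/2}$ for some $\theta>0$.

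A query at $x_t$ returns $y_t=f(x_t)+\xi_t$, with independent standard Gaussian noise. The target belongs to
$$\mathcal F(\varepsilon)=\{f\text{ continuous}:\ \|f-f_\star\|_\infty\le\varepsilon\text{ for some }f_\star\text{ with }\|f_\star\|_{\mathcal H}\le1\}.$$

**Definition 2.2 (Simple regret).** An offline algorithm sees $n$ independent uniform inputs with their labels and returns a point $\hat x$. Its simple regret is $r_n=\mathbb E[\max f-f(\hat x)]$.

**Definition 2.3 (Minimax online regret).** An online algorithm $\mathscr A$ chooses its queries sequentially. It may randomize, and it knows $k$, $n$ and $\varepsilon$. We set
$$R_n^*(\varepsilon)=\inf_{\mathscr A}\sup_{f\in\mathcal F(\varepsilon)}\mathbb E\sum_{t=1}^n\big(\max f-f(x_t)\big).$$

We use two measures of complexity:
$$\gamma_n=\tfrac12\max_{x_1,\dots,x_n}\log\det\big(I+[k(x_t,x_{t'})]_{t,t'}\big),\qquad \Gamma_n=\sum_{\omega}\log(1+n\mu_\omega).$$
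Hadamard's inequality in the Fourier feature space gives $2\gamma_n\le\Gamma_n$. A lower bound stated with $\Gamma_n$ therefore also holds with $\gamma_n$.

Constants in $\lesssim$, $\asymp$ and $\mathcal O$ may depend on $k_0$, $m$ and the exponent $p$ used below. The notation $\widetilde{\mathcal O}$ also hides a fixed power of $\log n$.

## 3 Offline Optimization

We first fix the benchmark. The population KRR operator $\mathsf P_\tau$ multiplies $\hat f(\omega)$ by $\mu_\omega/(\tau+\mu_\omega)$. Its Lebesgue constant is $\Lambda(\mathsf P_\tau)=\|\mathsf P_\tau\|_{\infty\to\infty}$.

**Theorem 3.1** (Maran and Szepesvári, 2026, Theorem 3.12). *Under Assumption 2.1, $\Lambda(\mathsf P_\tau)\lesssim\log^{2m-1}(e+1/\tau)$.*

The next statement is a version of their offline guarantee in our notation. It applies to all the periodic kernels in our lower bounds.

**Corollary 3.2.** *Under Assumption 2.1, suppose that $\mu(\omega)\lesssim(1+|\omega|)^{-2}$ and $\varepsilon\le1$. There is an offline algorithm such that, for all $f\in\mathcal F(\varepsilon)$ and $n\ge2$,*
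$$r_n\lesssim\sqrt{\Gamma_n\log(n)/n}+\varepsilon\log^{2m-1}n.$$

Appendix B contains a short proof.

## 4 Online Optimization

On a finite action set $\mathcal X$, the algorithm of Camilleri et al. (2021, Theorem 3) has regret of order
$$\sqrt{\gamma_n n}+\sqrt{\gamma_n}\,n\varepsilon,\tag{1}$$
up to absolute powers of $\log(n|\mathcal X|)$. A grid extends this bound to the kernels studied here. Its first term is optimal up to logarithms (Ma and Scarlett, 2026), but its second term is far larger than Corollary 3.2 would suggest.

> **Question.** Under Assumption 2.1, can an online algorithm keep the first term of (1), up to logarithmic factors, and amplify misspecification no more than the offline algorithm does?

Our first result rules out every polylogarithmic amplification.

**Theorem 4.1.** *There is an infinitely differentiable $k_0$ as in Assumption 2.1 whose $m$-fold product has the following properties for every $m\ge3$.*

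*(i) For every $p\ge0$, there are infinitely many $n$, with $\log\Gamma_n\asymp\sqrt{\log n}$, for which some $\varepsilon\in(0,1)$ satisfies*
$$R_n^*(\varepsilon)\ \ge\ (\log n)^p\sqrt{\Gamma_n n}+\Gamma_n^{\frac{m-2}{2m+4p}}\,n\varepsilon .$$

*(ii) There are infinitely many $n$ for which some $\varepsilon\in(0,1)$ satisfies*
$$R_n^*(\varepsilon)\ \ge\ e^{(\log n)^{1/3}}\big(\sqrt{\Gamma_n n}+n\varepsilon\big).$$

The proof is in Appendix C.4. By (i), any guarantee $(\log n)^p\sqrt{\gamma_n n}+A_n n\varepsilon$ that holds for all $\varepsilon$ must have $A_n\ge\gamma_n^{(m-2)/(2m+4p)}$ infinitely often. For fixed $p$, this exponent tends to $1/2$ as $m\to\infty$. So the exponent in (1) is optimal over the class of monotone product kernels.

Part (ii) compares the two problems at the same kernel, sample size and misspecification. Together with Corollary 3.2, it shows that the per-round online regret can exceed the offline simple regret by more than any power of $\log n$.

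The separation also occurs for standard kernels, at every large horizon.

**Theorem 4.2.** *Let $m\ge3$ and $\nu>1/2$. Let $k$ be the $m$-fold product of a periodic Matérn-$\nu$ kernel on $\mathbb T^m$, or of an ordinary Matérn-$\nu$ kernel on $[0,1]^m$. There is $c>0$ such that, for all large $n$ and all $D\in[\log n,n^c]$, some $\varepsilon\in(0,1)$ satisfies*
$$R_n^*(\varepsilon)\ \ge\ D\sqrt{\gamma_n n}+c\left(\frac{\log n}{\log D}\right)^{(m-1)\lceil2\nu\rceil}n\varepsilon .$$
*In the periodic case, $\gamma_n$ can be replaced by $\Gamma_n$.*

The proof is in Appendix C.5. For any polylogarithmic $D$, the amplification is at least $(\log n)^{(m-1)\lceil2\nu\rceil-o(1)}$. With $m=3$ and $\nu=5/2$, this is $(\log n)^{10-o(1)}$, against at most $\log^5n$ offline.

### 4.1 The construction

We first describe the idea informally. A product kernel assigns similar norms to bumps of equal volume, whatever their aspect ratios. Consider the average of $s$ such bumps with very different shapes, centered at a point $y$ of a random set $E$. It equals one at $y$. At the other points of $E$ it is of order $1/s$, because each of them meets few of the bumps.

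We cancel these small values using a second group of shapes, which leaves errors of order $1/s^2$. We continue for $r$ rounds. Each group is wider in the first coordinate than the previous one, and this keeps the errors from accumulating. The result is within about $s^{-r}$ of the indicator of $y$ on $E$, so a misspecification of that relative size hides $y$ from all the other points.

Finally, a penalty $v$ makes queries away from $E$ expensive. We make $E$ periodic in $m-1$ coordinates, so that $v$ can test these coordinates one at a time. For $m\ge3$, this keeps the RKHS norm of $v$ small enough.

For the precise statement, a *shape* is a vector $j=(j_2,\dots,j_m)$ of nonnegative integers, and $|j|=\sum_cj_c$.

**Assumption 4.3 (Admissible parameters).** We have $m\ge3$, positive integers $b,\ell,q,r,s,Q,T,V$, and sets $J_1,\dots,J_r$ of $s$ shapes each, such that:

- **(P1)** All these shapes satisfy $1\le|j|\le\ell-1$. If $j\in J_i$, $j'\in J_{i'}$ and $i<i'$, then $|j|<|j'|$.
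- **(P2)** $T$ is odd, $b\ge2$, $r\le V$, $s\ge32\cdot3^mb$, and $r(8qVs)^b\le T^{b-1}$.

Given such parameters, define
$$M=T^\ell,\qquad N=\frac{MQ^{m-1}}V,\qquad W=16rqV,\qquad \eta=\Big(\frac{4\cdot3^mb}{s}\Big)^r.$$
We also write
$$\bar\omega_c=\max(1,|\omega_c|),\qquad H(\omega)=\prod_c\bar\omega_c,\qquad \|u\|_\sigma^2=\sum_\omega H(\omega)^\sigma|\hat u(\omega)|^2.$$

**Theorem 4.4.** *Suppose that Assumption 4.3 holds and $0<\sigma\le2q$. There are a finite set $E\subset\mathbb T^m$ with $|E|\ge NV/2$, and real trigonometric polynomials $(u_y)_{y\in E}$ and $v\ge0$ of degree at most $QM$ in each variable, such that:*

*(a) $|u_y(x)-\mathbb 1\{x=y\}|\le\eta$ and $v(x)=0$ for all $x,y\in E$;*

*(b) $\sum_{y\in E}|u_y(z)|\le M^3$ for all $z\in\mathbb T^m$;*

*(c) if $v(z)\le M^6$, some $x\in E$ satisfies $|u_y(z)-u_y(x)|\le\eta$ for all $y\in E$;*

*(d) $NV\|u_y\|_\sigma^2\le rW^rN^\sigma$ and $NV\|v\|_\sigma^2\le M^{40}Q^{m-1}(QM)^\sigma$.*

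These functions embed an unstructured bandit with $|E|$ arms into the misspecified problem.

**Theorem 4.5.** *In the setting of Theorem 4.4, let $\lambda\in(0,1]$ satisfy $\lambda\|u\|_{\mathcal H}^2\le\|u\|_\sigma^2$ for all trigonometric polynomials $u$ of degree at most $QM$ in each variable. If*
$$\lambda n\ge rW^rN^\sigma\quad\text{and}\quad\lambda n\ge M^{40}Q^{m-1}(QM)^\sigma,\tag{2}$$
*then $\varepsilon=\frac\eta4\sqrt{NV/n}$ lies in $(0,1)$ and*
$$R_n^*(\varepsilon)\ge\frac{\sqrt{NVn}}{64}+\frac{n\varepsilon}{16\eta}.\tag{3}$$

These two theorems are proved in Appendices C.2 and C.3. They explain the role of smoothness. For a Matérn kernel, $\sigma=2\nu+1$, and equality in the first condition of (2) gives $\Gamma_n\lesssim NV^{r/\sigma}\log^{m-1}n$. The number of arms, about $NV$, can be made much larger than this as long as $r<\sigma$. The largest such integer is $\lceil2\nu\rceil$.

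## 5 Conclusions

The Lebesgue constant of KRR controls misspecification offline, but not in regret minimization. For monotone product kernels, near-optimal regret can require almost the full generic amplification $\sqrt{\gamma_n}$. A polylogarithmic Lebesgue constant is therefore not a sufficient assumption for regret $\widetilde{\mathcal O}(\sqrt{\gamma_n n}+n\varepsilon)$, even for smooth stationary kernels.

We have not proved an upper bound matching Theorem 4.2, and we do not know the best exponent in Theorem 4.1(i) for fixed $m$. Our construction does not cover $m=2$.

## A Related Work

**Misspecification lower bounds.** Du et al. (2020) and Lattimore et al. (2020) hide an optimal arm by erasing the small inner products between nearly orthogonal features. Theorem 4.5 uses their device. Their features are designed to be hard, and remain hard when exploration carries no regret. Here the kernel must be easy offline. Bogunovic and Krause (2021) show that a term of order $n\varepsilon$ is unavoidable in kernel bandits, and Ma and Scarlett (2026) give a general lower bound in the well-specified case. We know of no earlier lower bound forcing unbounded online amplification for monotone product kernels. Making informative actions costly is a familiar technique, used for example by Hao et al. (2020).

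**Lebesgue constants and localization.** Maran and Szepesvári (2025) identify the Lebesgue constant as the amplification factor of least squares. Their 2026 paper extends this view to kernels. Its online result builds on Janz et al. (2020) and gives regret $\widetilde{\mathcal O}(n^{(2m+\alpha)/(2m+2\alpha)}+n\varepsilon)$, where $\alpha$ measures eigendecay on subcubes. The first term is near-optimal when $\gamma_n$ has order $n^{m/(m+\alpha)}$, as it does for isotropic Matérn kernels. Our results concern the product kernels from their offline analysis and do not conflict with this bound.

**Hyperbolic crosses.** Combining boxes of equal volume and different shapes is classical (Dũng et al., 2018). Our iterated correction is related to the Riesz products used in that theory, and to the geometrically decaying vectors on trees in Guruswami et al. (2022). Kashin and Temlyakov showed that two-dimensional hyperbolic cross polynomials have no norming sets of nearly linear size with bounded constant (see Kashin et al., 2021). Dai and Prymak (2026) prove that random sets are norming under polynomial oversampling. These results compare the supremum on a sample with the supremum on the torus. For a bandit lower bound, we need an approximate indicator at every sample point, control of its RKHS norm, and a penalty that makes the sample the optimal set.

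## B Proofs of Section 3

*Proof of Corollary 3.2.* Let $h_\omega=n\mu_\omega/(1+n\mu_\omega)$ and $G(z)=\sum_\omega h_\omega\chi(\omega\cdot z)$. Then $\sum_\omega h_\omega^2\le\sum_\omega h_\omega\le\Gamma_n$. For fixed $x$, the independent variables $y_tG(x-x_t)$ have mean $\mathsf P_{1/n}f(x)$ and second moment at most $(1+\|f\|_\infty^2)\Gamma_n\lesssim\Gamma_n$.

Since $(1-h_\omega)\mu_\omega=h_\omega/n$, the Cauchy–Schwarz inequality gives $\|\mathsf P_{1/n}f_\star-f_\star\|_\infty\le\sqrt{\Gamma_n/n}$. Hence
$$\|\mathsf P_{1/n}f-f\|_\infty\le\sqrt{\Gamma_n/n}+(1+\Lambda(\mathsf P_{1/n}))\varepsilon .$$

From $n\gtrsim\log(1/\delta)$ i.i.d. variables of variance $\varsigma^2$, the median of means estimates the mean within $\mathcal O(\varsigma\sqrt{\log(1/\delta)/n})$ with probability at least $1-\delta$ (Lugosi and Mendelson, 2019). Apply it with $\delta=n^{-m-1}$ at every point of the grid of spacing $1/n$, and return the point with the largest estimate.

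The decay of $\mu$ gives $\|k(x,\cdot)-k(x',\cdot)\|_{\mathcal H}^2\lesssim\max_c\|x_c-x_c'\|$. Restricting to the grid therefore costs $\mathcal O(n^{-1/2})+2\varepsilon$. A union bound and Theorem 3.1 finish the proof. ∎

## C Proofs of Section 4

Write $L=qVs$. Assumption 4.3 implies $T\ge8L$ and $r<\ell$. Hence $W\le16qV^2\le T^2$, and
$$rW^{r-1}\le M^2,\qquad \frac1M\le\eta\le\frac18,\qquad \sqrt M\ge T\ge4m.\tag{4}$$

### C.1 Preliminary results

**Lemma C.1.** *Let $\sigma\ge2$ and $\beta\ge1$, and suppose that $\mu_\omega\le(\beta/H(\omega))^\sigma$ for all $\omega$. With $Y=\beta n^{1/\sigma}$,*
$$\Gamma_n\le C_m\,\sigma Y(1+\log Y)^{m-1},$$
*where $C_m$ depends only on $m$.*

*Proof.* By induction on $m$, the number of $\omega$ with $H(\omega)\le y$ is at most $C'_my(1+\log y)^{m-1}$ for $y\ge1$. Let $a\ge0$ be an integer. If $2^{-a-1}Y<H(\omega)\le2^{-a}Y$, then $\log(1+n\mu_\omega)\le\sigma(a+2)$. If $2^aY<H(\omega)\le2^{a+1}Y$, then $\log(1+n\mu_\omega)\le4^{-a}$. Therefore
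$$\Gamma_n\le C_m'Y\sum_{a\ge0}\Big[\sigma(a+2)2^{-a}(1+\log Y)^{m-1}+2^{1-a}(a+2+\log Y)^{m-1}\Big],$$
which gives the claim. ∎

We use the normalized Fejér kernel
$$F_K(z)=\Big(\frac{\sin\pi Kz}{K\sin\pi z}\Big)^2=\frac1K\sum_{|\omega|<K}\Big(1-\frac{|\omega|}K\Big)\chi(\omega z).$$
It satisfies $F_K(0)=1$, $\int F_K=1/K$ and $0\le F_K(z)\le\min\{1,(2K\|z\|)^{-2}\}$. Comparing Fourier coefficients gives
$$\sum_{a=0}^{Q-1}F_{QK}(z+a/Q)=F_K(Qz).\tag{5}$$

In the first coordinate, we need a bump with small support on the grid $\{t/M:t\in\mathbb Z_M\}$.

**Lemma C.2.** *For every integer $1\le w\le M$, there is an even trigonometric polynomial $\psi_w$ of degree less than $M/2$ such that:*

1. *$|\psi_w|\le\psi_w(0)=1$;*
2. *$\psi_w(t/M)\ge0$, with equality unless $t$ is at distance less than $qw$ from $0$ in $\mathbb Z_M$;*
3. *$0\le\bar\omega^\sigma\hat\psi_w(\omega)\le2q(M/w)^{\sigma-1}$ for all $\omega\in\mathbb Z$ and $0<\sigma\le2q$.*

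*Proof.* Put
$$\psi_w(z)=Z^{-1}\sum_{|\omega|<M/2}F_w(\omega/M)^q\chi(\omega z),$$
with $Z$ chosen so that $\psi_w(0)=1$. The coefficients are nonnegative, which gives item 1.

The Fourier coefficients $a_t$ of $F_w^q$ are even and nonnegative, sum to one, and vanish for $|t|\ge qw$. Since $M$ is odd, $\omega$ runs over a complete set of residues modulo $M$. Thus
$$\psi_w(t/M)=\frac MZ\sum_{t'\equiv t\ (\mathrm{mod}\ M)}a_{t'},$$
which gives item 2.

Summing this identity over $t\in\mathbb Z_M$ and using items 1 and 2 yields $M/Z\le2qw$. With $K=M/w\ge1$, we obtain $\hat\psi_w(\omega)\le(2q/K)\min\{1,(K/\bar\omega)^{2q}\}$. Item 3 follows. ∎

For a shape $j$ and a round $i$, define
$$\phi_j(z)=\psi_{VT^{|j|}}(z_1)\prod_{c=2}^mF_{QT^{j_c}}(z_c),\qquad \Phi_i=\frac1s\sum_{j\in J_i}\phi_j .$$
Here $VT^{|j|}\le M$, because $V\le T$. Each $\Phi_i$ is even, equals one at the origin, and has degree at most $M$ in $z_1$ and at most $QM$ in the other variables.

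For every shape, $\frac M{VT^{|j|}}\prod_{c\ge2}(QT^{j_c})=N$. Lemma C.2 and the bound $\bar\omega^\sigma\hat F_K(\omega)\le K^{\sigma-1}$ therefore give
$$0\le H(\omega)^\sigma\hat\Phi_i(\omega)\le2qN^{\sigma-1}.\tag{6}$$

Given a map $h=(h_2,\dots,h_m):\mathbb Z_M\to\mathbb T^{m-1}$, define the fibers
$$E_t=\{x\in\mathbb T^m:\ x_1=t/M,\ \ Qx_c=h_c(t)\text{ for }c\ge2\},\qquad t\in\mathbb Z_M.$$
Each has $Q^{m-1}$ points. For $x\in E_t$, identity (5) gives
$$\sum_{x'\in E_{t'}}\phi_j(x-x')=X_j(t,t'):=\psi_{VT^{|j|}}\Big(\frac{t-t'}M\Big)\prod_{c=2}^mF_{T^{j_c}}\big(h_c(t)-h_c(t')\big).\tag{7}$$
All terms on the left are nonnegative, and $X_j\in[0,1]$. Taking $t'=t$ shows that $\phi_j(x-x')=0$ for distinct points in the same fiber. Set
$$X^i=\sum_{j\in J_i}X_j,\qquad d_i=\min_{j\in J_i}|j|,\qquad w_i=2qVT^{d_i-1}.$$

**Lemma C.3.** *There are a map $h$ and a set $S\subset\mathbb Z_M$ with $|S|\ge M/2$ such that, for every $t\in S$, every $i\le r$, and every arc $I\subset\mathbb Z_M$ of at most $2w_i+1$ points,*
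$$\sum_{t'\ne t}X^i(t,t')\le16rL,\qquad \sum_{t'\in I\setminus\{t\}}X^i(t,t')\le4\cdot3^mb .$$

*Proof.* We use the deletion method (Alon and Spencer, 2016). Draw the values $h(t)$ independently and uniformly. Fix $t$ and $i$. The differences $h(t)-h(t')$, for $t'\ne t$, are independent and uniform. Thus $\mathbb EX_j(t,t')\le T^{-|j|}$. Moreover, $X_j(t,t')$ vanishes outside a deterministic set of at most $2qVT^{|j|}$ values of $t'$. We bound the probabilities of three bad events.

*Event 1: $\sum_{t'\ne t}X^i(t,t')>16rL$.* The sum has mean at most $2L$. By Markov's inequality, this event has probability at most $1/(8r)$.

*Event 2: $X^i(t,t')>3^m$ for some $t'\ne t$.* Let $Y(t')$ be the sum of $X_j(t,t')X_{j'}(t,t')$ over ordered pairs $j,j'\in J_i$ with $\|j-j'\|_\infty\ge2$. At most $3^{m-1}$ shapes are within distance one of any given shape, so
$$X^i(t,t')^2\le3^{m-1}X^i(t,t')+Y(t').$$
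The event therefore implies $\sum_{t'\ne t}Y(t')\ge1$.

Since $\int F_KF_{K'}\le1/\max(K,K')$, each pair contributes at most
$$2qV\,T^{\min(|j|,|j'|)-\sum_c\max(j_c,j_c')}\le2qVT^{-2}$$
to the mean of this sum. The inequality holds because
$$\sum_c\max(j_c,j'_c)-\min(|j|,|j'|)=\max\Big\{\sum_c(j_c-j_c')_+,\ \sum_c(j_c'-j_c)_+\Big\}\ge\|j-j'\|_\infty .$$
The probability of the event is thus at most $2Ls/T^2\le1/(32qV)\le1/(8r)$.

*Event 3: a block is heavy.* Partition $\mathbb Z_M$ into consecutive blocks of $w_i$ points, with at most one shorter block. For a block $B$, let
$$Z_B=\sum_{t'\in B\setminus\{t\}}\min\{1,3^{-m}X^i(t,t')\}.$$
The event is that $Z_B\ge b$ for some $B$. Since $w_isT^{-d_i}=2L/T$ and $2e\le3^m$, we have
$$e\,\mathbb EZ_B\le L/T,\qquad \sum_Be\,\mathbb EZ_B\le L.$$
Each $Z_B$ is a sum of independent variables in $[0,1]$, so Chernoff's bound gives $\mathbb P(Z_B\ge b)\le(e\,\mathbb EZ_B/b)^b$. By (P2), the event has probability at most $L(L/T)^{b-1}\le1/(8r)$.

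Let $S$ consist of those $t$ for which no bad event occurs in any round. Then $\mathbb E|S|\ge5M/8$, so we can fix $h$ with $|S|\ge M/2$. For $t\in S$, the first inequality of the lemma holds because Event 1 fails. Since Events 2 and 3 fail, the sum over each block is at most $3^mb$. An arc of at most $2w_i+1$ points meets at most four blocks, which gives the second inequality. ∎

### C.2 Proof of Theorem 4.4

Take $h$ and $S$ from Lemma C.3, and let $E=\bigcup_{t\in S}E_t$. Then $|E|\ge MQ^{m-1}/2=NV/2$.

**Part 1: building the approximate indicators.** Define matrices indexed by $E$ by
$$B_i(x,x')=\Phi_i(x-x')\mathbb 1\{x\ne x'\}.$$
They are symmetric with nonnegative entries. By (7) and Lemma C.3, their row sums are at most $16rL/s=W$. Moreover, the part of any row of $B_i$ lying over an arc of at most $2w_i+1$ fibers sums to at most $\vartheta:=4\cdot3^mb/s\le1/8$.

For $y\in E$, let $\rho_0^y\in\mathbb R^E$ be the indicator of $y$, and set
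$$\rho_i^y=-B_i\rho_{i-1}^y,\qquad u_{y,i}=\sum_{x\in E}\rho_{i-1}^y(x)\,\Phi_i(\cdot-x),\qquad u_y=\sum_{i=1}^ru_{y,i}.$$
The restriction of $u_{y,i}$ to $E$ is $(I+B_i)\rho_{i-1}^y=\rho_{i-1}^y-\rho_i^y$. Hence $u_y=\rho_0^y-\rho_r^y$ on $E$.

By Lemma C.2, multiplication by $B_{i'}$ extends the support of a vector by at most $qVT^{\max_{j\in J_{i'}}|j|}$ fibers in each direction. For $i'<i$, these exponents are distinct integers smaller than $d_i$, by (P1). Summing the geometric series shows that $\rho_{i-1}^y$ is supported within $w_i$ fibers of $y$. The arc bound then gives
$$\|\rho_i^y\|_\infty\le\vartheta\|\rho_{i-1}^y\|_\infty .$$
Thus $\|\rho_r^y\|_\infty\le\vartheta^r=\eta$, which is the first claim in (a).

The matrix $B_{i-1}\cdots B_1$ has row and column sums at most $W^{i-1}$. Consequently,
$$\sum_x|\rho_{i-1}^y(x)|\le W^{i-1},\qquad \sum_y|\rho_{i-1}^y(x)|\le W^{i-1}.$$
For any $z\in\mathbb T^m$, identity (5) and $|\psi_w|\le1$ give $\sum_{x\in E}|\Phi_i(z-x)|\le M$. Therefore $\sum_y|u_y(z)|\le rW^{r-1}M\le M^3$, which proves (b).

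For the norm, write $\rho=\rho_{i-1}^y$ and $\hat\rho(\omega)=\sum_x\rho(x)\chi(-\omega\cdot x)$. By (6),
$$\|u_{y,i}\|_\sigma^2\le2qN^{\sigma-1}\sum_\omega\hat\Phi_i(\omega)|\hat\rho(\omega)|^2=2qN^{\sigma-1}\rho^\top(I+B_i)\rho .$$
The quadratic form equals $\rho^\top(\rho_{i-1}^y-\rho_i^y)$, which is at most $2\|\rho\|_1\le2W^{r-1}$. The triangle inequality now gives
$$NV\|u_y\|_\sigma^2\le4qr^2VW^{r-1}N^\sigma\le rW^rN^\sigma.$$

**Part 2: building the penalty.** For $c\ge2$, let $P_c$ be the complex trigonometric polynomial of degree less than $M/2$ satisfying
$$P_c(t/M)=\chi(h_c(t))\,\mathbb 1\{t\in S\},\qquad t\in\mathbb Z_M.$$
The discrete Parseval identity gives $\sum_\omega|\hat P_c(\omega)|^2\le1$. Hence $\|P_c\|_\infty\le\sqrt M$ and $\|P_c'\|_\infty\le\pi M^{3/2}$. Define
$$g(z)=|\chi(Mz_1)-1|^2+\sum_{c=2}^m|\chi(Qz_c)-P_c(z_1)|^2,\qquad v=M^{18}g .$$
Then $v\ge0$ and $v$ vanishes on $E$, which completes (a).

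Every frequency of $g$ has $H(\omega)\le QM$. Also $\|g\|_\infty\le4mM\le M^{3/2}$. By Parseval's identity, $\|v\|_\sigma^2\le M^{39}(QM)^\sigma$. Since $NV=MQ^{m-1}$, this completes (d).

To prove (c), suppose that $v(z)\le M^6$. Equivalently, $g(z)\le\zeta^2$ with $\zeta=M^{-6}$. Since $|\chi(a)-1|\ge4\|a\|$, some $t\in\mathbb Z_M$ satisfies $\|z_1-t/M\|\le\zeta/(4M)$. For each $c\ge2$, it follows that
$$|\chi(Qz_c)-P_c(t/M)|\le\zeta+\tfrac\pi4\sqrt M\zeta\le2\sqrt M\zeta<1 .$$
This forces $t\in S$ and $\|Qz_c-h_c(t)\|\le\sqrt M\zeta/2$. So there is $x\in E_t\subset E$ with $\|z_c-x_c\|\le\sqrt M\zeta/(2Q)$ for all $c\ge2$.

Bernstein's inequality states that $\|u'\|_\infty\le2\pi K\|u\|_\infty$ for a trigonometric polynomial of degree $K$ on $\mathbb T$. Applying it in each variable, with (b) and (4), gives
$$|u_y(z)-u_y(x)|\le2\pi M^3\Big(\frac\zeta4+\frac{(m-1)M^{3/2}\zeta}2\Big)\le\pi mM^{9/2}\zeta\le\frac1M\le\eta .$$
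This proves (c). ∎

### C.3 Proof of Theorem 4.5

Put $\Delta=\frac18\sqrt{NV/n}$, so that $\varepsilon=2\eta\Delta$. Condition (2) gives $NV\le n$, and hence $\varepsilon<1$. Define
$$\tilde u_y=\operatorname{sign}(u_y)\,(|u_y|-2\eta)_+,\qquad f_0=-\Delta v,\qquad f_y=\Delta(\tilde u_y-v).$$
By (d) and (2), both $\Delta u_y$ and $\Delta v$ have RKHS norm at most $1/8$. Also $\|f_y-\Delta(u_y-v)\|_\infty\le\varepsilon$. Thus $f_0$ and every $f_y$ belong to $\mathcal F(\varepsilon)$.

Each point $z$ falls into one of two cases.

- If $v(z)\le M^6$, then (a) and (c) give a point $x\in E$ with $0\le\tilde u_x(z)\le1$ and $\tilde u_y(z)=0$ for all $y\ne x$.
- If $v(z)>M^6$, then (b) gives $\sum_y\tilde u_y(z)^2\le M^6<v(z)$, and $f_y(z)<0$ for all $y$.

It follows that the sets $U_y=\{f_y>0\}$ are disjoint. Together with (a), the two cases also give
$$f_y\le\Delta\mathbb 1_{U_y},\qquad f_y(y)\ge(1-3\eta)\Delta\ge\frac\Delta2,\qquad \sum_{y\in E}\tilde u_y^2\le1+v.\tag{8}$$

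Fix an algorithm, and let $\mathbb P_0$ and $\mathbb P_y$ be the laws of its history under $f_0$ and $f_y$. We show that its regret is at least $n\Delta/4$ on one of these targets. Since $\max f_0=0$, its regret on $f_0$ is $\Delta\,\mathbb E_0\sum_tv(x_t)$. We may therefore assume that $\mathbb E_0\sum_tv(x_t)\le n$.

The chain rule for relative entropy (Lattimore and Szepesvári, 2020, Chapter 15) and (8) give
$$\sum_{y\in E}\mathrm{KL}(\mathbb P_0\|\mathbb P_y)=\frac{\Delta^2}2\,\mathbb E_0\sum_{t=1}^n\sum_{y\in E}\tilde u_y(x_t)^2\le n\Delta^2=\frac{NV}{64}\le\frac{|E|}{32}.$$
Let $n_y$ count the queries in $U_y$, so that $\sum_yn_y\le n$. Pinsker's and Jensen's inequalities, with $|E|\ge8$, imply
$$\frac1{|E|}\sum_y\mathbb E_yn_y\le\frac n{|E|}+n\sqrt{\frac1{2|E|}\sum_y\mathrm{KL}(\mathbb P_0\|\mathbb P_y)}\le\frac n4 .$$
By (8), the regret on some $f_y$ is at least $n\Delta/2-n\Delta/4=n\Delta/4$. Finally,
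$$\frac{n\Delta}4=\frac{\sqrt{NVn}}{32}=\frac{n\varepsilon}{8\eta},$$
and averaging the last two expressions gives (3). ∎

### C.4 Proof of Theorem 4.1

**Part 1: building the kernel.** Set
$$\beta_1=1,\qquad \sigma_a=\lceil e^{\beta_a}\rceil,\qquad \beta_{a+1}=e^{\sigma_a^3}\qquad(a\ge1).$$
Let $\varsigma(t)=\sigma_a$ on $[\beta_a,\beta_{a+1})$, and define
$$\mu(\omega)=\exp\Big(-\int_1^{\bar\omega}\frac{\varsigma(t)}t\,dt\Big).$$
This spectrum is even, positive and non-increasing in $|\omega|$. Since $\varsigma$ is non-decreasing and $\mu\le1$, for every $a$ we have
$$\mu_\omega\le\Big(\frac{\beta_a^m}{H(\omega)}\Big)^{\sigma_a}\ \text{ for all }\omega,\qquad \mu_\omega\ge H(\omega)^{-\sigma_a}\ \text{ if }\|\omega\|_\infty\le\beta_{a+1}.$$
The first bound shows that $k_0$ is infinitely differentiable. For $a=1$ it gives $\mu(\omega)\le\bar\omega^{-3}$, so Corollary 3.2 applies.

From now on, $\sigma=\sigma_a$ and $a\to\infty$. In both remaining parts we take $q=\sigma$, $\lambda=1$ and
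$$n=rW^rN^\sigma.$$
This is an integer because $V$ will divide $Q$, and the first condition in (2) holds with equality. Since $m\ge3$, we have $N\ge QM\cdot Q/V$. For admissible parameters, Theorem 4.5 therefore applies provided that
$$\log(QM)\le\sigma^3,\qquad (Q/V)^\sigma\ge M^{40}Q^{m-1}.\tag{9}$$
Lemma C.1 applies with $\beta=\beta_a^m\le(\log\sigma)^m$.

**Part 2: proving (i).** Choose
$$r=\Big\lfloor\frac\sigma{\log\sigma}\Big\rfloor,\quad r_0=\Big\lfloor\frac r{\log\sigma}\Big\rfloor,\quad \ell=r_0+r+1,\quad b=\lceil\log\sigma\rceil,\quad V=\lceil\sigma^{m+4p+1/2}\rceil,\quad Q=\sigma V.$$
Let $J_i$ consist of any $s=\binom{r_0+m-2}{m-2}$ shapes with $|j|=r_0+i$. Then
$$s=\sigma^{m-2-o(1)},\qquad L=qVs=\sigma^{2m+4p-1/2+o(1)}.$$
Let $T$ be the least odd integer with $T\ge8L(8Lr)^{1/(b-1)}$. For large $\sigma$, Assumption 4.3 holds.

Since $\log(8Lr)=\mathcal O(b)$, we have $T\asymp L$. Hence
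$$\log M=\big(2m+4p-\tfrac12+o(1)\big)\sigma,\qquad \log N\sim\log M,\qquad \log n\asymp\sigma^2.$$
Condition (9) holds for large $\sigma$, because $(Q/V)^\sigma=\sigma^\sigma$ while $M^{40}Q^{m-1}=e^{\mathcal O(\sigma)}$.

Next, $r\log W=\mathcal O(\sigma)$, so $n^{1/\sigma}\asymp N$. Lemma C.1 gives $\Gamma_n\le N\sigma^{m+o(1)}$. Thus, for large $\sigma$,
$$NV\ge\sigma^{4p+1/2-o(1)}\Gamma_n\ge64^2(\log n)^{2p}\Gamma_n .$$
We also have
$$\log\frac1{16\eta}=(m-2-o(1))\sigma,\qquad \log\Gamma_n\le\big(2m+4p-\tfrac12+o(1)\big)\sigma.$$
Therefore $1/(16\eta)\ge\Gamma_n^{(m-2)/(2m+4p)}$ for large $\sigma$. Substituting both estimates into (3) proves the regret bound.

Finally, $n\ge M^\sigma$, so each frequency $(\omega_1,0,\dots,0)$ with $1\le\omega_1\le M$ contributes at least $\log2$ to $\Gamma_n$. Hence $\log\Gamma_n\asymp\sigma\asymp\sqrt{\log n}$.

**Part 3: proving (ii).** Choose instead
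$$r=s=\lfloor\sigma/2\rfloor,\qquad \ell=2r+1,\qquad b=2,\qquad V=\sigma^\sigma,\qquad Q=V^{162}.$$
Let $T$ be the least odd integer with $T\ge V^3$. Let $J_i$ consist of any $s$ shapes with $|j|=r+i$; there are enough because $m\ge3$.

For large $\sigma$, Assumption 4.3 holds and $M\le V^{4\sigma}$. Condition (9) follows from $\log(QM)=\mathcal O(\sigma^2\log\sigma)$ and $161\sigma\ge160\sigma+162(m-1)$.

We have $\log N=\mathcal O(\sigma^2\log\sigma)$ and $\log n=\mathcal O(\sigma^3\log\sigma)$. Since $r\le\sigma/2$, Lemma C.1 gives $\Gamma_n\le\sigma^{\mathcal O(1)}V^{1/2}N$. Consequently,
$$\frac1{64}\sqrt{\frac{NV}{\Gamma_n}}\ge e^{(1/4-o(1))\sigma\log\sigma},\qquad \frac1{16\eta}\ge e^{(1/2-o(1))\sigma\log\sigma}.$$
As $(\log n)^{1/3}=o(\sigma\log\sigma)$, both quantities eventually exceed $e^{(\log n)^{1/3}}$. The claim follows from (3). ∎

### C.5 Proof of Theorem 4.2

**Part 1: the periodic kernel.** Let $\sigma=2\nu+1>2$. Since $\mu_\omega\asymp H(\omega)^{-\sigma}$, the norm condition of Theorem 4.5 holds with a constant $\lambda\in(0,1]$. Lemma C.1 gives
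$$\gamma_n\le\Gamma_n\lesssim n^{1/\sigma}\log^{m-1}n.\tag{10}$$

Fix
$$r=\lceil2\nu\rceil<\sigma,\qquad q=\lceil\sigma/2\rceil,\qquad b=2,\qquad \alpha=\frac{m+2}{1-r/\sigma}.$$
Because $\sigma>2$ and $m\ge3$, we can also fix $\xi>0$ with
$$(40+\sigma)\xi+\frac1\sigma+\frac1{m-1}<1.\tag{11}$$
In particular, $\xi<1/\sigma$.

Let $V=\lceil D^\alpha\rceil$, and let $T$ be the least odd integer with $T\ge D^{2\alpha+2m}$. Put
$$\ell=\Big\lfloor\frac{\xi\log n}{\log T}\Big\rfloor,\qquad \ell_0=\Big\lfloor\frac{\ell-1}{rm}\Big\rfloor,\qquad J_i=\big((i-1)m\ell_0,0,\dots,0\big)+\{1,\dots,\ell_0\}^{m-1}.$$
Then $M\le n^\xi$ and $s=\ell_0^{m-1}$. If $D\le n^c$ with $c$ small enough, then $\ell_0\asymp\log n/\log D$ and $s\ge64\cdot3^m$.

Every $j\in J_i$ has $(i-1)m\ell_0<|j|<im\ell_0$, so (P1) holds. Since $s\le(\log n)^{m-1}\le D^{m-1}$, we have $r(8qVs)^2=\mathcal O(D^{2\alpha+2m-2})$. Thus (P2) holds for large $n$.

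It remains to choose $Q$. Set
$$N_0=\Big(\frac{\lambda n}{rW^r}\Big)^{1/\sigma},\qquad Q=\Big\lfloor\Big(\frac{N_0V}M\Big)^{1/(m-1)}\Big\rfloor.$$
We have
$$N_0V\asymp n^{1/\sigma}V^{1-r/\sigma}\asymp n^{1/\sigma}D^{m+2},$$
which exceeds $M$ for large $n$. Hence $Q\ge1$ and $2^{1-m}N_0\le N\le N_0$. This gives the first condition in (2).

Since $V\le M$, we also have $Q^{m-1}\le N_0\le n^{1/\sigma}$. By (11), for large $n$,
$$M^{40}Q^{m-1}(QM)^\sigma\le n^{(40+\sigma)\xi+1/\sigma+1/(m-1)}\le\lambda n.$$
So Theorem 4.5 applies. By (10) and $D\ge\log n$, we get $NV\gtrsim D^3\Gamma_n$. Therefore $NV\ge64^2D^2\Gamma_n$ for large $n$. Finally,
$$\frac1\eta=\Big(\frac s{8\cdot3^m}\Big)^r\asymp\Big(\frac{\log n}{\log D}\Big)^{(m-1)r}.$$
The claim follows from (3), after decreasing $c$ if necessary.

**Part 2: the ordinary kernel.** Up to equivalence of norms, the RKHS of the Matérn-$\nu$ kernel $k_0$ on $[0,1]$ consists of the restrictions of the Sobolev space of order $\nu+1/2$ on $\mathbb R$ (Wendland, 2005, Chapter 10). Multiplying by a smooth cutoff shows that it contains the 1-periodic Sobolev functions of this order. The same cutoff shows that each of its elements extends to a 2-periodic Sobolev function.

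Let $k^{(1)}$ and $k^{(2)}$ be the Matérn kernels with these two periods. An inclusion of RKHSs implies domination of their kernels in the positive semidefinite order, up to a constant (Aronszajn, 1950). Thus, on $[0,1]$,
$$c_1k^{(1)}\preceq k_0\preceq c_2k^{(2)}$$
for some $c_1,c_2>0$. Tensor products preserve this order.

The left inequality gives the norm condition of Theorem 4.5, whose proof is unchanged for periodic rewards on $[0,1]^m$. The right inequality and Lemma C.1 give $\gamma_n\lesssim n^{1/\sigma}\log^{m-1}n$. These are the only properties of the kernel used in Part 1, so the same argument applies with $\gamma_n$ in place of $\Gamma_n$. ∎
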